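# Safe Windows for Reactive Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid architecture of Broda, Sadri and Butler runs a KELPS agent by computing optimal answer sets over a sliding window and executing the first step of one of them. This paper asks which windows are *safe*, meaning that the agent is never left without an answer set. We consider propositional frameworks with difference constraints on time, and an agent with an exact forecast of the external events of the next $d$ steps. Without weak constraints, the possible sets of safe depths $d$ are exactly the ultimately periodic sets, and they can be computed. With the single weak constraint that minimises the number of actions, they are exactly the sets that are context-sensitive in unary notation. It is then undecidable whether a safe window exists, although each individual window can be checked. The same results hold if every run is also required to be a reactive model. For weak constraints that have constant penalties and refer to a single time, decidability returns when the forecast depth is fixed. It is also decidable whether some window admits a successful policy for choosing among all answer sets.

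## 1 Introduction

A common way of making a planner reactive is to plan a bounded distance ahead, execute one step, and plan again. The designer has to choose the distance, and it is natural to expect that a longer one costs more computation but gives better behaviour.

KELPS (Kowalski and Sadri 2016) is a logic-based language in which an agent acts so as to make reactive rules true. Broda, Sadri and Butler (2021) defined a finite-horizon variant, $n$-distant KELPS, and mapped it into Answer Set Programming (ASP). This gives the agent two new abilities: *prospection*, the use of anticipated events, and *preferences*, expressed as weak constraints. Their hybrid architecture HKA uses both. At each time $t$ it solves a program covering the times up to $t+k$ and executes the first actions of an optimal answer set.

They observe that new events can leave a later program without an answer set, and they leave the choice of $k$ to the user. We ask for which windows this never happens, and whether such a window can be found automatically.

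We describe a window by its *depth* $d$, the number of steps whose external events are known, and its *slack* $s=k-d$. Frameworks are propositional, temporal constraints are difference constraints, and weak constraints are local (Definition 2.1). Under these assumptions the contributions are the following.

- Without weak constraints, the safe windows are effectively ultimately periodic in $d$ and $s$, and every ultimately periodic set of depths occurs (Theorem 4.1). The reason is that an agent that can fail can do so within a number of cycles independent of the window.
- With weak constraints and a fixed depth, the safe slacks are effectively ultimately periodic (Theorem 4.2).
- With weak constraints and a fixed slack, the sets of safe depths are exactly the context-sensitive sets (Theorem 5.1). Minimising the number of actions suffices to obtain all of them. For example, one framework is safe precisely when $d$ is prime. Existence of a safe window is undecidable, and the least safe depth has no computable bound.
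- It is decidable whether, for some window, there is a successful way of selecting among all answer sets, optimal or not (Theorem 6.1).

The closest earlier results concern lookahead in automata and games (Holtmann et al. 2012; Löding and Repke 2013), where more lookahead never harms, and the undecidability of stability for model predictive control with real-valued states (Löfberg 2026). Here each window gives a finite system, and undecidability comes from the choice of window alone.

Section 2 gives the background and Section 3 relates frameworks to automata. Section 4 treats prospection and preferences separately, and Section 5 combines them. Section 6 considers selection policies, Section 7 discusses related work, and Section 8 concludes.

## 2 Background

### 2.1 KELPS

A KELPS framework has timestamped fluents, external events and actions. The state $S_0$ is given. State $S_i$ is obtained from $S_{i-1}$ by deleting the fluents terminated by the events at time $i$ and then adding those they initiate. *Preconditions* $\mathit{false}\leftarrow\mathit{body}$ forbid combinations of simultaneous events, possibly depending on the preceding state. *Reactive rules* have the form
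$$\forall\overline X\,[\mathit{antecedent}\rightarrow\exists\overline Y(\mathit{consequent}_1\vee\dots\vee\mathit{consequent}_m)].$$
Each part is a conjunction of fluent literals, event atoms and temporal constraints, and no timestamp of a consequent precedes one of the antecedent.

An action occurrence $\mathit{act}$ is *supported* if some rule instance has a disjunct $\mathit{earlier}\wedge\mathit{act}\wedge\mathit{rest}$ such that:

- the antecedent, $\mathit{earlier}$ and the temporal constraints of the disjunct are true, and
- the timestamps of the antecedent and $\mathit{earlier}$ precede those of $\mathit{act}$ and $\mathit{rest}$.

A *reactive model* satisfies the rules and preconditions and contains only supported actions. The *$n$-distant conversion* $F_n$ of a framework $F$ restricts every timestamp in every rule to be at most $n$, and has no events after $n$.

**Definition 2.1.** A framework is *propositional* if:

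- it is finite, and its fluents and events have no arguments besides the timestamp;
- every time variable occurs as a timestamp;
- its temporal constraints are Boolean combinations of conditions $T\le T'+c$ and $T\le c$, with $c$ an integer.

A weak constraint is *local* if its body is a conjunction of event and fluent literals with one common timestamp $T$, and it charges a constant integer penalty, at a constant level, for each $T$ at which the body holds.

All frameworks below are propositional and come with an initial state and a finite, possibly empty, set of local weak constraints. Arguments ranging over finite data domains can be removed by grounding. A timestamp $T+1$ abbreviates a variable $T'$ with the constraint $T'=T+1$. Costs are vectors of total penalties, one entry per level, compared lexicographically.

Our main example is the domain-independent weak constraint

(MIN) `:~ happens(E,T). [1@1,E,T]`

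which stands for one local constraint per event. For given external events it minimises the number of actions.

### 2.2 The Hybrid Architecture and its Windows

Let $\Sigma$ be the set of all sets of external events, and $\Gamma$ the set of all sets of actions. A *history* is a finite or infinite word over $\Sigma\times\Gamma$, and it determines an interpretation. An *input* is any sequence $e=e_1e_2\cdots\in\Sigma^\omega$. We write $e[i,j]$ for $e_i\cdots e_j$, and $u\otimes v$ for the letterwise pairing of two words of equal length.

Broda et al. (2021, Section 7.1) describe the answer sets at cycle $t$ of HKA as the $(t+k)$-distant models that agree with the executed and anticipated events. We take this description as the definition.

**Definition 2.2.** A *window* is a pair $(d,s)$ with $d\ge1$ and $s\ge0$. Let $e$ be an input and $h$ a history with external events $e[1,t]$. A *plan* at time $t$ is a word $b\in\Gamma^{d+s}$ such that
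$$h\cdot\big((e[t+1,t+d]\,\emptyset^s)\otimes b\big)$$
is a reactive model of $F_{t+d+s}$. It is *optimal* if that model has least cost among the plans.

A *run* on $e$ starts with the empty history and at each time executes the first letter of an optimal plan. It is *stuck* at time $t$ if there is no plan at time $t$.

**Definition 2.3.** A window is *safe* if no run on any input gets stuck. It is *correct* if it is safe and every infinite run is a reactive model of $F$.

For example, take the single rule $\mathit{alarm}(T)\rightarrow\mathit{evacuate}(T')\wedge T<T'$ and no weak constraints. A window with $s=0$ is unsafe, since an alarm at the end of the forecast leaves no time to respond. A window with $s\ge1$ is safe but not correct, since the agent may postpone evacuation at every cycle.

### 2.3 Automata and Logic

A set of integer tuples is *ultimately periodic*, with threshold $\theta$ and period $p\ge1$, if adding $p$ to a coordinate that is at least $\theta$ does not change membership. A set $P$ of positive integers is *context-sensitive* if the language $\{1^d:d\in P\}$ is. A bound is *elementary* if it is a tower of exponentials of fixed height. We use the following results.

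- Monadic second-order properties of finite or infinite words are effectively regular or $\omega$-regular. For boundedly many quantifier alternations the automata have elementary size (see Thomas 1997).
- The Parikh image of a regular language is effectively definable in Presburger arithmetic, and Presburger-definable subsets of $\mathbb N$ are effectively ultimately periodic (Parikh 1966; Ginsburg and Spanier 1966).
- The context-sensitive languages are those accepted in nondeterministic linear space (Kuroda 1964). They are effectively closed under complement (Immerman 1988; Szelepcsényi 1988).

## 3 Mapping between KELPS and Automata

An *automaton* is a finite directed multigraph with an initial state $q_0$, a set of accepting states, and a letter and a weight on each transition. A *plan* for a state $q$ and a word $v$ is a path from $q$, labelled $v$, that ends in an accepting state. If there is one, $q$ *accepts* $v$; otherwise $q$ *rejects* $v$.

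Runs are defined as before: from its state $q_t$, a run takes the first transition of a least-weight plan for $e[t+1,t+d]\,\emptyset^s$. For $s=0$ this makes sense over any alphabet, and we then speak of a safe *depth*.

### 3.1 Mapping KELPS to Automata

**Lemma 3.1.** From $F$ one can compute an automaton $\mathcal A$ over $\Sigma$ whose paths from $q_0$ correspond bijectively to histories, with the following properties.

(i) A path of length $n$ ends in an accepting state if and only if its history is a reactive model of $F_n$. Its weight is the cost incurred at times $1,\dots,n$.

(ii) The infinite paths that are reactive models of $F$ are recognised by a computable Büchi automaton.

Both automata have elementary size.

*Proof.* View a history of length $n$ as a structure on $\{0,\dots,n\}$. A fluent holds at $i$ exactly when, for some $j\le i$, it is initiated at $j$ (or $j=0$ and it holds initially) and it is not terminated at $j+1,\dots,i$. This is a first-order condition, as are the temporal constraints.

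The rules of $F_n$ are the rules of $F$ with their quantifiers ranging over this structure. Support is a finite disjunction of existential conditions, one for each way of splitting a disjunct of a rule. So one sentence with boundedly many alternations defines the reactive models of $F_n$ for all $n$. Over infinite words it defines the reactive models of $F$, which gives (ii).

For (i), take a complete deterministic automaton over $\Sigma\times\Gamma$ for this sentence, and let its state also record the current fluents. Each transition then determines the penalties at its time, which we take as its weight. Finally erase the $\Gamma$-component of the labels, keeping parallel transitions distinct. ∎

For a fixed window, the runs are described by a finite graph $\mathcal G(d,s)$. Its nodes are the pairs $(q,v)$ with $v\in\Sigma^d$, and those with $q=q_0$ are initial. If a transition $\tau$ from $q$ to $q'$ begins an optimal plan for $v\emptyset^s$, there is an edge labelled $\tau$ from $(q,v)$ to $(q',v[2,d]\,y)$ for every $y\in\Sigma$.

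The window is safe exactly when every reachable node has an outgoing edge. Correctness requires in addition a Büchi emptiness test. Both properties are therefore decidable for any given window.

### 3.2 Mapping Automata to KELPS

**Lemma 3.2.** Let $\mathcal B$ be an automaton over an alphabet $X$, with weights in $\mathbb N$. Suppose its initial state accepts every word and each non-accepting state has an outgoing transition. Then one can construct a framework $F$, with (MIN) as its only weak constraint, such that the following are equivalent for every window $(d,s)$:

(i) $d$ is safe for $\mathcal B$;

(ii) $(d,s)$ is safe for $F$;

(iii) $(d,s)$ is correct for $F$.

If all weights are zero, (MIN) can be omitted.

*Proof.* The external events are the letters of $X$. Order them linearly and add a greatest symbol $\Box$. A non-empty set $e$ of external events represents its least member $\pi(e)$, and $\pi(\emptyset)=\Box$. Give each accepting state a *closing* transition with label $\Box$, weight 0 and no target.

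There is a fluent $\mathit{at}_q$ for each state $q$, and a fluent $\mathit{on}$ that is never terminated. Initially $\mathit{on}$ and $\mathit{at}_{q_0}$ hold. For each transition $\tau$ an action $\mathit{go}_\tau$ terminates the fluent of its source and initiates that of its target, if any. Actions $\mathit{pay}_1,\mathit{pay}_2,\dots$, up to the largest weight, have no effects.

For $\tau$ with label $x$ and weight $c$, put
$$\mathit{Do}_\tau(T)=\mathit{go}_\tau(T)\wedge\mathit{pay}_1(T)\wedge\dots\wedge\mathit{pay}_c(T)\wedge x(T),$$
omitting $x(T)$ if $x=\Box$. Preconditions forbid $\mathit{go}_\tau$ to occur together with another $\mathit{go}$ action, with $\mathit{pay}_j$ for $j>c$, or with an external event smaller than $x$.

Let $\mathit{Next}_q(T)$ be the disjunction of $\mathit{Do}_\tau(T+1)$ over the transitions leaving $q$. A non-accepting state has rule (1), and an accepting state has rules (2) and (3):
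$$\mathit{at}_q(T)\rightarrow\mathit{Next}_q(T)\tag{1}$$
$$\mathit{at}_q(T)\rightarrow\mathit{at}_q(T)\vee\mathit{Next}_q(T)\tag{2}$$
$$\mathit{at}_q(T)\wedge\mathit{on}(T+1)\rightarrow\mathit{Next}_q(T)\tag{3}$$
Rule (2) supports the next move, and rule (3) requires it unless the horizon has been reached.

**Step 1: Models.** Fix external events $e[1,n]$. Let $u$ be the longest prefix of $\pi(e_1)\cdots\pi(e_n)$ without $\Box$.

Suppose $\mathit{at}_q$ is the only state fluent holding at time $i<n$ in a reactive model of $F_n$. Rule (1) or (3) forces $\mathit{Do}_\tau(i+1)$ for some $\tau$ leaving $q$. By the preconditions, $\tau$ is unique, its label is $\pi(e_{i+1})$, and no other actions occur. After a closing transition no state fluent holds, so no action is supported. At time $n$, rule (1) excludes non-accepting states, while (2) and (3) hold.

Hence the model describes a plan of $\mathcal B$ for $q_0$ and $u$, followed by a closing transition if $|u|<n$. Conversely, every such plan gives a reactive model, with its actions supported by (1) or (2). The number of actions is the weight of the plan plus $\min(|u|+1,n)$. So (MIN) orders the models by weight, and it has no effect if all weights are zero.

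**Step 2: Safety.** Suppose no letter of $e[1,t+d]$ is empty. By Step 1, whatever $s$ is, the runs of $F$ up to time $t$ and their plans are those of $\mathcal B$ at depth $d$ on $\pi(e)$. Every input of $\mathcal B$ arises in this way.

Suppose instead that some letter of $e[1,t+d]$ is empty. Then no run is stuck at time $t$. For $t=0$ this holds because $q_0$ accepts every word. For $t>0$ the planning problems at times $t-1$ and $t$ have the same word $u$, so the path selected at time $t-1$ still gives a plan. Thus (i) and (ii) are equivalent.

**Step 3: Correctness.** Every finite prefix of an infinite run is a prefix of a reactive model of some $F_n$. Each rule instance, precondition and support condition involves at most two consecutive times. Hence every infinite run is a reactive model of $F$, and (ii) and (iii) are equivalent. ∎

If $s\ge1$, every planning problem contains $\Box$, and the same proof works with rule (1) for all states. Rules (2) and (3) are needed only for slack zero.

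## 4 Prospection and Preferences Taken Separately

### 4.1 Prospection without Preferences

**Theorem 4.1 (Periodicity).**

(i) Let $F$ be a propositional framework without weak constraints. Its sets of safe windows and of correct windows are ultimately periodic. They can be computed, with threshold and period elementary in the size of $F$.

(ii) For every ultimately periodic set $P$ of positive integers there is such a framework whose safe windows and correct windows are both $P\times\mathbb N$.

We first remove the slack and then prove three lemmas.

Let $\mathcal A$ be the automaton of Lemma 3.1 and $N$ its number of states. Let $\mathit{Acc}_s$ be the set of states that accept $\emptyset^s$. Every plan is optimal, so the runs for $(d,s)$ are the runs at depth $d$ and slack zero when $\mathit{Acc}_s$ is used as the accepting set. Since $\mathit{Acc}_s$ determines $\mathit{Acc}_{s+1}$, these sets repeat with threshold and period at most $2^N$. In the lemmas we fix one of them as the accepting set, and call the runs at depth $d$ the *$d$-runs*.

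**Definition 4.1.** Let $q_0,q_1,\dots$ be the states of a finite or infinite path that follows the input $e$. A pair $(i,m)$ with $1\le i\le m$ is a *loss* if $q_i$ is defined and rejects $e[i+1,m]$. Its *length* is $m-i$.

A loss records that the first $i$ moves have ruled out finishing at time $m$.

**Lemma 4.1.** A path of length $t$ is a $d$-run on $e$ if and only if every loss $(i,m)$ with $m<t+d$ has length at most $d-2$. An infinite path is a $d$-run if and only if all its losses have length at most $d-2$.

*Proof.* The $i$-th transition begins a plan exactly when $(i,i+d-1)$ is not a loss, so the condition is sufficient.

Conversely, let $(i,m)$ be a loss with $m-i\ge d-1$ and $m<t+d$. Put $j=m-d+1$, so that $i\le j\le\min(t,m)$. The path leads from $q_i$ to $q_j$ on $e[i+1,j]$, so $q_j$ rejects $e[j+1,m]$. Thus $(j,j+d-1)$ is a loss and the path is not a $d$-run. The infinite case follows by taking prefixes. ∎

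**Lemma 4.2 (Early failure).** Let $\kappa=(N+1)^N$ and $L=(2\kappa)^{2^{N-1}}$. For every $d$, if some $d$-run gets stuck, then some $d$-run is stuck at a time $t\le L$.

*Proof.* Choose an input and a $d$-run stuck at time $t$, with $t$ minimal. We may assume $t\ge1$. We summarise the past at each time, show that certain pairs of summaries allow the run to be shortened, and then count.

**Step 1: Summaries.** For $1\le i\le j\le t$, let $R(i,j)$ be the set of states reachable from $q_i$ on $e[i+1,j]$. Then
$$R(1,j)\supseteq R(2,j)\supseteq\dots\supseteq R(j,j)=\{q_j\}.$$
List the distinct sets as $C_1(j)\supsetneq\dots\supsetneq C_r(j)$, where $r\le N$, and call this the *chain* at $j$. A chain is determined by how many of its members contain each state, so there are at most $\kappa$ chains.

Let $b_p(j)$ be the least $i$ with $R(i,j)=C_p(j)$. We say that this index has *rank* $p$ at time $j$, and call $j-b_p(j)$ the *age* of rank $p$. In particular $b_1(j)=1$.

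An index $i>1$ has a rank at time $j\ge i$ exactly when $R(i-1,j)\ne R(i,j)$. Once these two sets are equal they stay equal. So an index that has a rank at time $j$ has had one at all times $i,\dots,j$, and its rank never increases. While its rank stays equal to $p$, the indices $b_1,\dots,b_p$ do not change.

**Step 2: Shortening.** We claim that there are no times $1\le j<j'\le t$ with the same chain and with each age at $j$ at most the corresponding age at $j'$.

Suppose there are, and put $\lambda=j'-j$. The smallest members of the chains give $q_j=q_{j'}$. Delete the letters and transitions at positions $j+1,\dots,j'$. The new path has the same final state and final forecast, so it has no plan at time $t-\lambda$.

Let $(i,m)$ be a loss of the new path with $m<t-\lambda+d$. There are three cases.

*Case 1:* $m\le j$. Then $(i,m)$ is a loss of the old path.

*Case 2:* $i\ge j$. Then $(i+\lambda,m+\lambda)$ is a loss of the old path.

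*Case 3:* $i<j<m$. Write $R(i,j)=C_p(j)$ and put $i'=b_p(j')$. Then $R(i',j')=R(i,j)$, and no state in this set accepts $e[j'+1,m+\lambda]$. So $(i',m+\lambda)$ is a loss of the old path, of length
$$(m-j)+(j'-i')\ \ge\ (m-j)+(j-b_p(j))\ \ge\ m-i.$$

In each case Lemma 4.1, applied to the old run, gives $m-i\le d-2$. By the same lemma the new path is a $d$-run. It is stuck earlier, contrary to minimality.

**Step 3: Counting.** For $1\le p\le N$ put $L_p=(2\kappa)^{2^{N-p}}$, so that
$$L_p=2\kappa\prod_{p<p'\le N}L_{p'}.$$
We show by downward induction on $p$ that the age of rank $p$ is always less than $L_p$. Let $i=b_p(j)$ and consider the times $i,\dots,j$.

Those at which $i$ has rank greater than $p$ form an initial segment. There are none if $p=N$, and otherwise at most $L_{p+1}\le L_p/2$ by the induction hypothesis.

At the remaining times, the ages of ranks $1,\dots,p$ increase with time. By Step 2, no two of these times have the same chain and the same ages at all ranks above $p$. So there are at most $\kappa\prod_{p'>p}L_{p'}=L_p/2$ of them.

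Hence $j-i+1\le L_p$. Taking $p=1$ and $j=t$ gives $t\le L$. ∎

For infinite runs we use the alternating-colour technique of Kupferman et al. (2009). A *checkpointed path* is an infinite path from $q_0$ together with an infinite set of positions, its checkpoints, such that no loss $(i,m)$ has two checkpoints among $i+1,\dots,m$.

**Lemma 4.3.** The checkpointed paths form an $\omega$-regular set, with a computable automaton of elementary size. Moreover:

(i) Every infinite $d$-run can be checkpointed.

(ii) If any $g$ consecutive positions of a checkpointed path include a checkpoint, the path is a $d$-run for every $d\ge2g+1$.

*Proof.* Being a loss is the negation of an existential monadic second-order condition. So the set is definable with boundedly many alternations. For (i), place checkpoints at the multiples of $d$ and apply Lemma 4.1. For (ii), every loss has length at most $2g-1$, and Lemma 4.1 applies again. ∎

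*Proof of Theorem 4.1.* (i) It suffices to treat each accepting set $\mathit{Acc}_s$ separately, and then take the largest threshold and a common multiple of the periods.

Consider a path $\rho$ of length $t\le L$, with states $q_0,\dots,q_t$ and label $u$. Let $V_\rho$ consist of the non-empty words $v$ such that:

- $q_t$ rejects $v$, and
- for $1\le i\le t$, the state $q_i$ accepts the word obtained from $u[i+1,t]\,v$ by deleting its last $t-i+1$ letters.

The word in the second condition has length $|v|-1$. So $v\in V_\rho$ says exactly that $\rho$ is a $|v|$-run, stuck at time $t$, on an input beginning with $uv$.

Each $V_\rho$ is regular, with an automaton of elementary size. By Lemma 4.2 the unsafe depths are the lengths of the words in the finite union of the $V_\rho$. The lengths accepted by an automaton with $m$ states have threshold and period at most $2^m$. This proves the statement about safety.

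Now consider the checkpointed paths that are not reactive models of $F$. They form an $\omega$-regular set with an automaton of elementary size. If the set is empty, Lemma 4.3(i) shows that every safe depth is correct. Otherwise it contains a word $\alpha\beta^\omega$ with $g=|\alpha\beta|$ elementary and computable. The part $\beta$ contains a checkpoint, so any $g$ consecutive positions include one. By Lemma 4.3(ii), no depth $d\ge2g+1$ is correct. The smaller depths can be checked one by one.

(ii) Let $\mathcal D$ be a complete deterministic automaton for the words over $\{0,1\}$ that end in 0 and whose length is not in $P$. Add an accepting state $\mathit{free}$ that loops on both letters. Add a new accepting initial state that, on each letter, either goes to $\mathit{free}$ or moves as the initial state of $\mathcal D$ does. All weights are zero.

If $d\in P$, every plan at time 0 goes to $\mathit{free}$, so $d$ is safe. If $d\notin P$ and the input begins with $0^d1$, a run may enter $\mathcal D$ and is then stuck at time 1. Now apply Lemma 3.2. ∎

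### 4.2 Preferences with a Fixed Forecast

**Theorem 4.2.** Let $F$ be a propositional framework with local weak constraints, and fix $d$. The set of $s$ for which $(d,s)$ is safe is effectively ultimately periodic, and so is the set for which it is correct.

*Proof.* Fix a state $q$, a word $v\in\Sigma^d$ and a transition $\tau$. As $s$ varies, the plans for $q$ and $v\emptyset^s$ that begin with $\tau$ form a regular language of transition sequences. Length and weight are linear functions of the Parikh vector. So the relation "there is such a plan with slack $s$ and weight $c$" is effectively Presburger-definable.

Lexicographic comparison is definable too. Hence so is the set of $s$ for which $\tau$ begins an optimal plan, and this set is effectively ultimately periodic. There are finitely many triples $(q,v,\tau)$, so the labelled graph $\mathcal G(d,s)$ is an effectively ultimately periodic function of $s$. It determines both safety and correctness. ∎

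## 5 Combining Prospection with Preferences

**Theorem 5.1 (Context-sensitivity).**

(i) Let $F$ be a propositional framework with local weak constraints, and fix $s$. The sets of $d$ for which $(d,s)$ is safe, and for which it is correct, are context-sensitive.

(ii) For every context-sensitive set $P$ one can construct a propositional framework, with (MIN) as its only weak constraint, whose safe windows and correct windows are both $P\times\mathbb N$.

The idea behind (ii) can be seen in a delivery scenario. An agent must book a van for the address of the last order. It can *propose* an address, at a cost, and *commit* to that address one step later. Its cheapest plan is to propose the address of the last forecast order now and commit next. If that address changes at every cycle, it keeps proposing and never commits.

While it hesitates in this way, the agent copies the far end of its forecast into the present. Its finite state can then compare input letters $d-1$ positions apart, which is enough to check a computation on $d-1$ tape cells. We arrange that a commitment is irrevocable only if this check has succeeded.

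### 5.1 Encoding Computations

The complement of $P$ is context-sensitive. So there is a nondeterministic linear bounded automaton $M$ that uses exactly $w$ cells on input $1^w$, for $w\ge1$, and accepts it if and only if $w+1\notin P$. We may assume that each accepting configuration is its own successor.

Write configurations as words over an alphabet $C$, one letter per cell, with flags on the first and last cells. No configuration is a proper prefix of another. The initial configurations, the accepting configurations and the letterwise pairings of successive configurations form regular sets.

Let $X=C\times\{0,1\}\times\{0,1\}$. A letter is *marked* if its second component is 1. The third component serves only to make adjacent letters different. A *row* is a word over $X$ whose $C$-component is a configuration.

Let $K$ be the regular set of words
$$(Y_0\otimes Z_1)(Y_1\otimes Z_2)\cdots(Y_{r-1}\otimes Z_r),\qquad r\ge2,$$
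where the $Y_j$ and $Z_j$ are rows such that:

(a) $Y_0$ is initial, each $Z_j$ is a successor of $Y_{j-1}$, and $Z_r$ is accepting;

(b) the first letter of $Z_1$ is marked, and the first letter of $Y_1$ is the unique marked letter of $Y_0\cdots Y_{r-1}$.

**Definition 5.1.** A word $x_1\cdots x_{\ell+w}$ over $X$ is a *$w$-certificate* if $x[1,\ell]\otimes x[w+1,w+\ell]\in K$ and its last $w$ letters are unmarked.

**Lemma 5.1.** For $w\ge1$, a $w$-certificate exists if and only if $w+1\notin P$. In that case there is one in which adjacent letters always differ.

*Proof.* Suppose $M$ accepts $1^w$. Concatenate the configurations of an accepting computation with $r\ge2$ steps. Mark position $w+1$ only, and alternate the third component. With $\ell=rw\ge w+1$ this is a certificate of the required kind.

Conversely, let $x$ be a $w$-certificate. By (b), $x_{w+1}$ is marked. It is therefore not among the last $w$ letters, so $w+1\le\ell$. By (b) again it is the first letter of $Y_1$, and so $|Y_0|=w$.

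It follows that $x=Y_0Z_1\cdots Z_r$. This word also has the prefix $Y_0Y_1\cdots Y_{r-1}$. As no row is a proper prefix of another, $Y_j=Z_j$ for $1\le j<r$. By (a), the rows form an accepting computation on $1^w$. ∎

### 5.2 The Agent

Take a complete deterministic automaton for $K$, with initial state $m_0$, transition function $\delta$ and accepting set $\mathit{Fin}$. We define an automaton $\mathcal B$ over $X$ with states
$$\mathit{start},\quad\mathit{dead},\quad\mathit{free},\quad\mathit{open}(m,x),\quad\mathit{soft}(x,f),\quad\mathit{hard}(x,f),$$
where $m$ is a state of the automaton for $K$, $x\in X$ and $f\in\{0,1\}$. The initial state is $\mathit{start}$. The accepting states are $\mathit{start}$, $\mathit{dead}$, $\mathit{free}$ and those with $f=1$.

Table 1 gives the transitions on a letter $y$. In it $z$ ranges over $X$, and $f'$ is 1 if $y=x$ and 0 otherwise.

| Move | Source | Target | Weight |
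|---|---|---|---|
| propose $z$ | $\mathit{start}$ | $\mathit{open}(\delta(m_0,(y,z)),z)$ | 1 |
| propose $z$ | $\mathit{open}(m,x)$ | $\mathit{open}(\delta(m,(y,z)),z)$ | 1 |
| commit | $\mathit{open}(m,x)$ | $\mathit{hard}(x,f')$ if $m\in\mathit{Fin}$ and $y$ is unmarked, otherwise $\mathit{soft}(x,f')$ | 0 |
| wait | $\mathit{hard}(x,f)$ | $\mathit{hard}(x,f')$ if $y$ is unmarked, otherwise $\mathit{soft}(x,f')$ | 0 |
| wait | $\mathit{soft}(x,f)$ | $\mathit{soft}(x,f')$ | 0 |
| resign | $\mathit{start}$, $\mathit{open}(m,x)$, $\mathit{soft}(x,f)$ | $\mathit{free}$ | 2 |
| idle | $\mathit{free}$ | $\mathit{free}$ | 0 |
| stop (present only if $1\notin P$) | $\mathit{start}$ | $\mathit{dead}$ | 0 |

*Table 1. Transitions of $\mathcal B$.*

**Lemma 5.2.** A depth $d$ is safe for $\mathcal B$ if and only if $d\in P$.

*Proof.* First let $d=1$. If $1\in P$, the only plan at time 0 is to resign, after which the run cannot get stuck. If $1\notin P$, the unique optimal plan is to stop, and the run is stuck at time 1.

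Now let $d=w+1\ge2$. No plan begins with a stop, so $\mathit{dead}$ is never reached.

**Step 1: Optimal moves.** Suppose the state is $\mathit{start}$ or an $\mathit{open}$ state, and the forecast ends in $z$.

A plan of weight 0 must commit and then wait. This ends in an accepting state exactly when the current state has the form $\mathit{open}(m,z)$. A plan of weight 1 must propose, commit and then wait $d-2$ times. This ends in an accepting state exactly when the proposed letter is $z$.

So the optimal plan is unique. The run commits if its latest proposal was $z$, and otherwise proposes $z$. In particular, on an input $x_1x_2\cdots$, a proposal made at step $i$ is $x_{i+w}$. After $\ell$ proposals the automaton for $K$ has read $x[1,\ell]\otimes x[w+1,w+\ell]$.

**Step 2: A stuck run gives a certificate.** Suppose a run is stuck at time $t$. Its state is a $\mathit{hard}$ state, since from every other reachable state it could resign or idle. The run therefore consists of $\ell\ge1$ proposals, a commit and then waits. All states from the commit onwards are $\mathit{hard}$, since there is no way back from a $\mathit{soft}$ state. Hence $x[1,\ell]\otimes x[w+1,w+\ell]\in K$, and $x_{\ell+1},\dots,x_t$ are unmarked.

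The letters $x_{t+1},\dots,x_{t+w}$ are also unmarked. Otherwise a plan could wait through the first marked one, resign on the next letter, which is still in the forecast, and then idle. Since $t>\ell$, the word $x[1,\ell+w]$ is a $w$-certificate. By Lemma 5.1, $d\notin P$.

**Step 3: A certificate gives a stuck run.** If $d\notin P$, take a $w$-certificate $x[1,\ell+w]$ whose adjacent letters differ. Put $x_{\ell+w+1}=x_{\ell+w}$, and let $x_{\ell+w+2}$ be a different unmarked letter.

By Step 1 the run proposes at steps $1,\dots,\ell$ and commits at step $\ell+1$. It enters a state $\mathit{hard}(x_{\ell+w},f)$. The forecast is now $x[\ell+2,\ell+w+2]$, which contains no marked letter and does not end in $x_{\ell+w}$. So there is no plan. ∎

*Proof of Theorem 5.1.* (i) A node of $\mathcal G(d,s)$ takes space $O(d)$. Its edges can be computed in that space by dynamic programming backwards over the forecast, storing one cost vector for each state of $\mathcal A$.

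An unsafe window is witnessed by a path to a node without edges. An infinite run that is not a model is witnessed by a reachable accepting cycle in the product with a fixed Büchi automaton for the non-models. Both witnesses can be guessed step by step in space $O(d)$. Closure under complement completes the proof.

(ii) The state $\mathit{start}$ accepts the empty word, and accepts every other word by resigning. Each non-accepting state of $\mathcal B$ has an outgoing transition. So the result follows from Lemmas 3.2 and 5.2. ∎

We make three observations about the constructed framework.

- Tie-breaking cannot prevent failure, since the optimal plan is unique at every cycle of the failing run exhibited above.
- The failure is a real violation of the rules. If no external events follow the last forecast, no continuation of the stuck run is a model.
- The rules are easy to satisfy. An agent that resigns at once, and closes at the first step without external events, generates a reactive model on every input. It needs to see only the events of the current step.

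**Corollary 5.1.** For propositional frameworks whose only weak constraint is (MIN), the following statements hold for both "safe" and "correct".

(i) Whether some window is safe is $\Sigma^0_1$-complete. The least safe depth, when there is one, has no computable bound in the size of the framework.

(ii) Whether every window is safe is $\Pi^0_1$-complete.

(iii) For each fixed slack, whether all sufficiently large depths are safe is $\Sigma^0_2$-complete.

(iv) For some fixed framework, deciding whether $(d,0)$ is safe, with $d$ in binary, is EXPSPACE-complete.

*Proof.* The upper bounds in (i)–(iii) hold because each window is decidable, and that in (iv) follows from Theorem 5.1(i). For the lower bounds we apply Theorem 5.1(ii), noting that $d$ steps of a Turing machine can be simulated in space $O(d)$.

For (i), let $P$ be the set of $d$ such that a given machine halts within $d$ steps. For (ii), take its complement. For (iii), let $P$ be the set of $d$ such that a given enumerator, which never repeats an output, prints nothing at step $d$. This set is cofinite exactly when the enumerated set is finite, which is a $\Sigma^0_2$-complete property.

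For (iv), padding gives an EXPSPACE-complete binary language decidable in space $O(2^n)$. Let $P$ consist of the numbers with binary expansion $1u$ for $u$ in that language. ∎

## 6 Selecting among All Answer Sets

Section 4 allows the agent to follow any plan, and Section 5 only an optimal one. A third possibility is to let the designer decide which plan is followed.

**Definition 6.1.** A *policy* for a window maps each history and forecast to a set of actions. It is *correct* if, on every input, each set it selects begins a plan, not necessarily an optimal one, and the resulting infinite history is a reactive model.

We use delay games. In such a game Player I produces letters $e_1e_2\cdots$ and Player O produces a second sequence. Player O has *lookahead* $d$ if her $i$-th letter may depend on $e[1,i+d-1]$. For an $\omega$-regular winning condition, it is decidable whether she wins with some lookahead, and a sufficient lookahead can be computed (Holtmann et al. 2012). For that lookahead a finite-state winning strategy can be computed (Büchi and Landweber 1969). The proof below follows the way Klein and Zimmermann (2016) combine these facts with alternating colours.

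**Theorem 6.1.** It is decidable whether a propositional framework has a correct policy for some window. If so, a window and a finite-state correct policy can be computed. A correct policy for $(d,s)$ gives one for every $(d',s)$ with $d'\ge d$.

*Proof.* Weights play no part, so the lemmas of Section 4.1 apply. The last statement follows from Lemma 4.1, since every infinite $d$-run is a $d'$-run.

For each of the finitely many sets $\mathit{Acc}_s$, consider the following game. Player O produces transitions of $\mathcal A$ and designates checkpoints. She wins if the result is a checkpointed path that is labelled by the input and is a reactive model of $F$. This condition is $\omega$-regular. By Lemma 4.3(i), with checkpoints at the multiples of $d$, a correct policy for $(d,s)$ gives a winning strategy with lookahead $d$.

Conversely, suppose she has a winning strategy with lookahead $d_0$ and $g$ memory states. If it made $g$ consecutive moves without a checkpoint, a memory state would repeat. Player I could then repeat the intervening letters for ever and win. So any $g$ consecutive positions include a checkpoint. By Lemma 4.3(ii), the strategy is a correct policy for $(d,s)$ whenever $d\ge\max(d_0,2g+1)$.

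It therefore suffices to solve these finitely many games. ∎

## 7 Discussion and Related Work

### 7.1 Brief Review of the Results

Table 2 compares the three ways of choosing a plan.

| Plans the agent follows | Sets of correct depths, for a fixed slack | Existence of a correct window |
|---|---|---|
| Any plan | exactly the ultimately periodic sets | decidable |
| Plans with fewest actions | exactly the context-sensitive sets | $\Sigma^0_1$-complete |
| Plans selected by a suitable policy | upward closed | decidable |

*Table 2. Windows of propositional frameworks with exact forecasts.*

Lemma 4.1 explains the difference between the first two rows. Without preferences, the depth restricts the past of a run only through an upper bound on the lengths of losses, so a long past can be shortened. A preference can force an action to reveal the letter exactly $d-1$ positions ahead. Large costs are not involved, since every optimal plan of $\mathcal B$ has weight at most 2.

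### 7.2 Other Approaches to Lookahead

Broda et al. (2021) show that the models of $F_n$ and $F_m$ need not agree, and call for tools that analyse reactive rules before execution. Our results concern the sequence of programs that their architecture solves. To our knowledge its safe windows have not been characterised before.

Safety corresponds to recursive feasibility in model predictive control, for which Löfberg (2012) gives tests. For stabilisable linear systems with quadratic costs and convex constraints, Boccia et al. (2014) show that a sufficiently long horizon works on any compact subset of the interior of the viability kernel. Theorem 5.1 with $P=\emptyset$ shows that long horizons give no general guarantee for HKA, even when the rules are easy to satisfy.

Löfberg (2026) proves that global asymptotic stability of constrained linear predictive control is undecidable. His reductions use horizon one and real-valued states, and recursive feasibility holds automatically in them. Kungurtsev (2026) obtains completion guarantees for a receding-horizon logical planner that maintains a feasible continuation within a decreasing budget.

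Predictable semiautomata (Brzozowski and Santean 2007), lookahead delegators (Löding and Repke 2013) and delay games also resolve choices by inspecting future letters. In these settings the sufficient lookaheads are upward closed, as in the last row of Table 2.

The encoding in Section 5.1 is the classical one of a computation as a locally checked array, as used for context-sensitive languages by Latteux and Simplot (1997). The new ingredient is that replanning supplies the comparison between successive rows. The role of $d$ in Lemma 4.1 resembles that of an upper-bound parameter in a parametric timed automaton (Bozzelli and La Torre 2009).

## 8 Conclusion and Future Work

For propositional frameworks with exact forecasts and local weak constraints, we have determined which sets of depths make the hybrid architecture safe or correct. With no preferences, or with a fixed forecast depth, the suitable windows can be computed. When the depth varies and the agent minimises its actions, no algorithm can decide whether a suitable window exists. A tool can still verify a proposed window, or synthesise a window and a policy if optimality is given up.

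We have not tried to make the elementary bounds of Theorem 4.1 tight, and the exact complexity of the decidable problems remains open. The undecidability results apply to any extension of the language considered here. Theorems 4.2 and 5.1(i), however, are proved only for local weak constraints. It would be useful to know whether they extend to constraints that relate several times or have time-dependent penalties.
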